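\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[breaklinks]{hyperref}

\title{Homoclinic orbits in large pulse-coupled populations:\\
a short proof of a theorem of L\"ucken and Yanchuk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
L\"ucken and Yanchuk considered $N$ identical, globally pulse-coupled
oscillators with coupling strength $\varkappa>0$ and a particular family of
phase response curves $Z_\beta$. Their theorem states that for
$\beta\in(0,1)$ and large $N$ the one-cluster state has a homoclinic orbit,
along which one oscillator leaves the cluster and rejoins it. We prove this
theorem by one elementary estimate, valid on the whole phase interval. The
proof works for all $N>1+(1+2\varkappa)C$, where
$C=\max\{\beta/(1-\beta),(1-\beta)/\beta\}^2$. We also show that no such
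orbit exists for $2\varkappa<N<1+C$, and we extend both bounds to a group of
oscillators leaving the cluster together.
\end{abstract}

\section{Introduction}

Populations of interacting oscillators serve as models for neurons, cardiac
cells and lasers, and a basic question about them is whether they
synchronize \cite{PRK}. Local stability analysis does not always answer it.
The synchronous, or one-cluster, state may be unstable, and yet an
oscillator that escapes from the cluster may travel around the circle and
join it again from behind. L\"ucken and Yanchuk \cite{LY1} found such
homoclinic orbits in large pulse-coupled populations with the response
curves (\ref{Z}) below. This paper gives a short proof of their existence
theorem. The idea is to count pulses. In each cycle the single oscillator is
advanced by $N-1$ pulses, while the cluster is advanced by one. We show that
the $N-1$ advances outweigh the single one, wherever the oscillator is, as
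soon as $N$ exceeds an explicit bound.

\subsection{Pulse-coupled oscillators and earlier work}

Mirollo and Strogatz \cite{MS} proved synchronization from almost all
initial states for excitatory integrate-and-fire populations, starting from
a one-dimensional return map for two oscillators. Goel and Ermentrout
\cite{GE} described the interaction by a phase response curve (PRC) and
obtained conditions for the linear stability of synchrony. These conditions
are inconclusive when the PRC has zero slope at the threshold, which is the
case studied in \cite{LY1}.

The model, the return map (\ref{Y}), and the reduction of the theorem to the
inequality $Y(x)>x$ are all due to \cite{LY1}. The argument for this
inequality in the appendix of \cite{LY1} splits the phase interval into
three regions and writes the map as $x+\varkappa Z(x)+w(N,x)/N$. It then
bounds $w''$ from below near $x=0$, uniformly in $N$, using two derivatives
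of the iterated pulse map and three derivatives of $Z$. The other endpoint
is said to be analogous. The subsequent paper \cite{LY2} treats general
two-cluster maps, approximates iterated pulses by a flow, and illustrates
the homoclinic connections numerically. We know of no other proof of the
theorem.

What is new here is the estimate (\ref{sum})--(\ref{key}). It needs no
splitting of the interval, no derivatives of iterates, and no limit
$N\to\infty$. Its one technical step, absorbing a Lipschitz error into the
left-hand side, is a standard device. No result of the cited papers is used
in the proofs.

\subsection{Phase response curve}

Fix $\beta\in(0,1)$. The PRC of \cite{LY1} can be written as
\begin{equation}
Z(\varphi)=Z_\beta(\varphi)=1-\cos\vartheta(\varphi),\qquad
\vartheta(\varphi)=2\beta\varphi+\frac{1-2\beta}{2\pi}\,\varphi^2,
\label{Z}
\end{equation}
for $\varphi\in[0,2\pi]$. The function $\vartheta$ fixes $0$ and $2\pi$, and
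its derivative runs linearly from $2\beta$ to $2(1-\beta)$. Thus
$0<\vartheta'<2$, which gives
\begin{equation}
Z(0)=Z(2\pi)=0,\qquad Z>0\ \text{ on }(0,2\pi),\qquad |Z'|\le2 .
\label{lip}
\end{equation}
As $u\to0^+$ we have $Z(u)\sim2\beta^2u^2$ and
$Z(2\pi-u)\sim2(1-\beta)^2u^2$. The continuous function
$Z(2\pi-\varphi)/Z(\varphi)$ on $(0,2\pi)$ therefore has finite limits at
both ends, and so
\begin{equation}
C:=\sup_{0<\varphi<2\pi}\frac{Z(2\pi-\varphi)}{Z(\varphi)}<\infty .
\label{C}
\end{equation}
Taking $\varphi=\pi$ shows that $C\ge1$.

\subsection{System description}

The phases $\varphi_1,\dots,\varphi_N\in[0,2\pi]$ increase with unit speed.
An oscillator that reaches $2\pi$ fires and restarts at $0$. Its pulse moves
every other phase by the map
\[
\mu(\varphi)=\varphi+hZ(\varphi),\qquad h=\frac{\varkappa}{N},
\]
where $\varkappa>0$ is fixed. As in \cite{LY1}, a group of $m$ oscillators
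firing together acts on the others by the iterate $\mu^m$. The group itself
stays together, since $Z(0)=Z(2\pi)=0$.

We always have $N>2\varkappa$. Then $\mu'\ge1-2h>0$ by (\ref{lip}), so $\mu$
is an increasing homeomorphism of $[0,2\pi]$. In particular, pulses preserve
the order of the phases and carry no oscillator to the threshold. The
\emph{return map} takes the state just before a firing of oscillator $N$ to
the state just before its next firing. The \emph{one-cluster state}, in
which all phases agree modulo $2\pi$, is a fixed point of this map.

\section{Homoclinic orbit to the one-cluster state}
\label{secmain}

\subsection{One oscillator outside the cluster}

Start with $\varphi_2=\dots=\varphi_N=2\pi$ and $\varphi_1=x\in(0,2\pi)$.
The cluster fires and moves oscillator $1$ to $y=\mu^{N-1}(x)$. After time
$2\pi-y$, oscillator $1$ fires and moves the cluster from $2\pi-y$ to
$\mu(2\pi-y)$. When the cluster next reaches the threshold, oscillator $1$
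has the phase
\begin{equation}
Y(x)=2\pi-\mu(2\pi-y)=y-hZ(2\pi-y),\qquad y=\mu^{N-1}(x).
\label{Y}
\end{equation}
On these states the return map is therefore $x\mapsto Y(x)$. Like $\mu$, the
map $Y$ is an increasing homeomorphism of $[0,2\pi]$. Both endpoints
represent the one-cluster state.

\subsection{Existence of the orbit}

\noindent\textbf{Theorem 1.} \textit{Let $\beta\in(0,1)$, $\varkappa>0$ and
\[
N>N_0:=1+(1+2\varkappa)C .
\]
Then the return map has a trajectory homoclinic to the one-cluster state, of
the form
\[
2\pi=\varphi_2(n)=\dots=\varphi_N(n)\ne\varphi_1(n),\qquad n\in\mathbb Z,
\]
with $\lim_{n\to-\infty}\varphi_1(n)=0^+$ and
$\lim_{n\to+\infty}\varphi_1(n)=2\pi^-$. Every initial value
$\varphi_1(0)\in(0,2\pi)$ gives such a trajectory.}

\medskip
\noindent\textit{Proof.} Since $C\ge1$, we have $N>2\varkappa$, so (\ref{Y})
applies. Let $x\in(0,2\pi)$ and $y=\mu^{N-1}(x)\in(0,2\pi)$. Because
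$Z\ge0$, the points $\mu^j(x)$ with $0\le j\le N-1$ lie in $[x,y]$. Hence
$Z(\mu^j(x))\ge Z(y)-2(y-x)$ by (\ref{lip}). Adding up the $N-1$ jumps and
using $(N-1)h\le\varkappa$, we get
\begin{equation}
y-x=h\sum_{j=0}^{N-2}Z(\mu^j(x))\ \ge\ (N-1)\,hZ(y)-2\varkappa\,(y-x).
\label{sum}
\end{equation}
Solving for $y-x$, and then using $N>N_0$, $Z(y)>0$ and (\ref{C}), gives
\begin{equation}
y-x\ \ge\ \frac{N-1}{1+2\varkappa}\,hZ(y)\ >\ C\,hZ(y)\ \ge\ hZ(2\pi-y).
\label{key}
\end{equation}
By (\ref{Y}), this says that $Y(x)>x$ for every $x\in(0,2\pi)$.

The sequence $\varphi_1(n)=Y^n(x)$, $n\in\mathbb Z$, therefore lies in
$(0,2\pi)$ and is strictly increasing. Its limits as $n\to-\infty$ and
$n\to+\infty$ are fixed points of $Y$. As $Y$ has no interior fixed point,
they are $0$ and $2\pi$, respectively. $\square$

\medskip
This proves the theorem of \cite{LY1} in full. The proof used only
(\ref{lip}) and (\ref{C}), with the derivative bound serving as a Lipschitz
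constant. It therefore applies to every PRC that is Lipschitz with constant
$L$, is positive on $(0,2\pi)$, vanishes at both ends, and has $C<\infty$.
In that case $N_0=1+(1+L\varkappa)C$.

\section{Two-cluster states and the size of the population}
\label{sectwo}

The results of this section are supplements and are not needed for
Theorem~1. Suppose that $k$ oscillators have the phase $x$ and the other
$N-k$ are at the threshold, where $1\le k\le N-1$. Following one cycle as
before, we obtain the two-cluster map of \cite{LY1},
\begin{equation}
Y_k(x)=2\pi-\mu^k\bigl(2\pi-\mu^{N-k}(x)\bigr),\qquad Y_1=Y .
\label{Yk}
\end{equation}
It is remarked in \cite{LY1}, without a detailed proof, that homoclinic
orbits also exist when $k$ is much smaller than $N-k$. The estimate
(\ref{sum}) makes this quantitative. In the Appendix we show, for
$\beta\in(0,1)$, that all interior orbits of $Y_k$ run from $0$ to $2\pi$ if
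$N>kN_0$, and that none does if $2\varkappa<N<k(1+C)$. We also compute
\begin{equation}
C=r^2,\qquad r:=\frac{\max\{\beta,1-\beta\}}{\min\{\beta,1-\beta\}} .
\label{r}
\end{equation}
The two bounds on $N$ differ by a factor of at most $1+2\varkappa$. For
example, take the values $\varkappa=0.5$ and $\beta=0.3$ used in the
simulations of \cite{LY1}. Then $C=49/9$, and the orbit of Theorem~1 exists
for $N\ge12$ and does not exist for $2\le N\le6$.

\section{Conclusions}

For the response curves (\ref{Z}) with $0<\beta<1$, the homoclinic orbit in
large populations comes from two facts. The $N-1$ pulses of the cluster
advance the single oscillator by at least $(N-1)hZ(y)/(1+2\varkappa)$. The
one pulse sent back advances the cluster by at most $ChZ(y)$. Both bounds
contain the same factor $Z(y)$, so the comparison holds arbitrarily close to
the degenerate one-cluster state as well as far from it.

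Our results concern existence only. We do not prove that the homoclinic
orbits form an attracting set in the full phase space, as was observed
numerically in \cite{LY1,LY2} for $\beta<0.5$.

\section{Appendix: Bounds for two-cluster splittings}

\noindent\textbf{Theorem 2.} \textit{Let $\beta\in(0,1)$, $\varkappa>0$ and
$1\le k\le N-1$.
\begin{itemize}
\item[(a)] The constant $C$ is given by (\ref{r}).
\item[(b)] If $N>kN_0$, then for every $x\in(0,2\pi)$ the orbit $Y_k^n(x)$
tends to $0$ as $n\to-\infty$ and to $2\pi$ as $n\to+\infty$.
\item[(c)] If $2\varkappa<N<k(1+C)$, then no orbit of $Y_k$ has these two
limits in this order.
\end{itemize}}

\noindent\textit{Proof.} (a) The quotient in (\ref{C}) has the endpoint
limits $r^2$ and $r^{-2}$, in some order, so $C\ge r^2$. For the reverse
inequality put $d(\varphi)=\min\{\varphi,2\pi-\varphi\}$. The function
$\vartheta$ fixes both endpoints and its derivative lies between $2\beta$
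and $2(1-\beta)$. Hence
\[
2\min\{\beta,1-\beta\}\,d(\varphi)\le d(\vartheta(\varphi))
\le2\max\{\beta,1-\beta\}\,d(\varphi).
\]
For $\varphi\in(0,2\pi)$, let $s=d(\vartheta(2\pi-\varphi))$ and
$t=d(\vartheta(\varphi))$. Both lie in $(0,\pi]$, and $s\le rt$ because
$d(2\pi-\varphi)=d(\varphi)$. On $[0,\pi]$ the function $u\mapsto\sin(u/2)$
is increasing and concave, and it vanishes at $0$. Therefore
\[
\frac{Z(2\pi-\varphi)}{Z(\varphi)}=\frac{\sin^2(s/2)}{\sin^2(t/2)}
\le\max\{1,s/t\}^2\le r^2 .
\]

(b) Write $Y_k=\nu^k\circ\mu^{N-k}$, where
\[
\nu(\varphi)=2\pi-\mu(2\pi-\varphi)=\varphi-hZ(2\pi-\varphi).
\]
Let $x\in(0,2\pi)$, $y=\mu^{N-k}(x)$ and $M=\max_{[x,y]}Z>0$. Each of the
$N-k$ jumps from $x$ to $y$ has length at least $h(M-2(y-x))$. As in
(\ref{sum})--(\ref{key}), it follows that
\[
y-x\ \ge\ \frac{N-k}{1+2\varkappa}\,hM\ >\ kChM .
\]
By (\ref{C}), the map $\nu$ moves each point of $[x,y]$ to the left by at
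most $ChM$. Induction on $i$ gives
\[
y\ \ge\ \nu^i(y)\ \ge\ y-iChM\ >\ x,\qquad 0\le i\le k .
\]
Thus $Y_k(x)>x$. Since $Y_k$ is an increasing homeomorphism of $[0,2\pi]$,
the last paragraph of the proof of Theorem~1 applies.

(c) We use the endpoint expansions that appear in \cite{LY1,LY2}. The maps
$\mu$ and $\nu$ are smooth, and they fix each endpoint with derivative $1$.
Their quadratic terms therefore add under composition. For fixed $N$ and
$u\to0^+$, this gives
\begin{align*}
Y_k(u)-u&=2h\bigl[(N-k)\beta^2-k(1-\beta)^2\bigr]u^2+O(u^3),\\
Y_k(2\pi-u)-(2\pi-u)&=2h\bigl[(N-k)(1-\beta)^2-k\beta^2\bigr]u^2+O(u^3).
\end{align*}
By (a), the hypothesis gives $N-k<kr^2$, so one of the two brackets is
negative. Then $Y_k(x)<x$ at all interior points near the corresponding
endpoint. Orbits of the increasing map $Y_k$ are monotone. An orbit from $0$
to $2\pi$ would thus be increasing, and would contain points with $Y_k(x)>x$
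arbitrarily close to both endpoints. This is a contradiction. $\square$

\begin{thebibliography}{9}

\bibitem{PRK} A. Pikovsky, M. Rosenblum and J. Kurths,
\textit{Synchronization: A Universal Concept in Nonlinear Sciences},
Cambridge University Press, 2001.

\bibitem{LY1} L. L\"ucken and S. Yanchuk, Emergence of one- and two-cluster
states in populations of globally pulse-coupled oscillators, in
\textit{Nonlinear Laser Dynamics: From Quantum Dots to Cryptography},
Wiley-VCH, 2012, pp.~293--316. We refer to the version arXiv:1101.4487.

\bibitem{MS} R. E. Mirollo and S. H. Strogatz, Synchronization of
pulse-coupled biological oscillators, \textit{SIAM J. Appl. Math.}
\textbf{50} (1990), 1645--1662.

\bibitem{GE} P. Goel and B. Ermentrout, Synchrony, stability, and firing
patterns in pulse-coupled oscillators, \textit{Physica D} \textbf{163}
(2002), 191--216.

\bibitem{LY2} L. L\"ucken and S. Yanchuk, Two-cluster bifurcations in
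systems of globally pulse-coupled oscillators, \textit{Physica D}
\textbf{241} (2012), 350--359; arXiv:1103.6154.

\end{thebibliography}

\end{document}
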